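# The Limits of In-client Preferences: A Sharp Lower Bound for Federated Multi-objective Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

In FIRM (Nourzad et al., 2025), each client resolves conflicts among $M$ objectives locally. One regularizer both stabilizes the objective weights and encodes a preference. We show that these two roles are incompatible once clients hold different preferences, even with identical data and exact gradients. For $M\ge3$, consider any method whose simplex weights are $L$-Lipschitz in the gradients and provide a weak form of conflict avoidance. We construct two clients and a smooth policy optimization problem on which every iterate has squared Pareto-stationarity gap $\Omega(L^{-2})$. An adaptive regularizer attains this order for every fixed $M$. The obstruction disappears with two objectives, a shared preference, negative weights, or discontinuous weights. For $M\ge3$, FIRM itself avoids it exactly when all preferences are proportional. Averaging the weights over time leaves a second failure: for every strongly convex preference regularizer other than plain scalarization, two clients can converge to a policy that both would replace.

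## 1. Introduction

Aligning a language model means balancing several rewards, such as helpfulness, harmlessness and conciseness. In federated training, their conflicts can be resolved at the server (Yang et al., 2023; Askin et al., 2024) or at the clients. FIRM (Nourzad et al., 2025) takes the second route. Each client solves a regularized version of the multiple-gradient descent algorithm (MGDA; Désidéri, 2012), and the server only averages models.

FIRM's regularizer has two uses. It makes the weights Lipschitz in the gradients, which is the key lemma of the convergence analysis. It also carries a preference vector that steers the final trade-off. The analysis assumes one regularizer shared by all clients, and the authors name pluralistic alignment as the next step. This raises a design question:

*Can clients with different preferences resolve conflicts locally, with stable weights, and still train a model that converges?*

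Our **main theoretical contribution** is a negative answer for three or more objectives, with a sharp rate. The lower bound applies to every Lipschitz map from gradients to simplex weights, whether or not it comes from a regularizer. For fixed $M$, the best achievable stationarity floor is $\Theta(L^{-2})$, where $L$ is the Lipschitz constant. Making the weights more stable therefore raises the floor.

Our **second contribution** is a classification for FIRM. Its floor is zero if all preference vectors are proportional, and of order $\beta$ otherwise, where $\beta$ is the regularization strength.

Our **third contribution** concerns the limit when training does converge. On a KL-regularized Gaussian problem with small $\beta$, FIRM combines preferences by their *harmonic* mean. An objective to which each client gives under 1% of its weight can then receive over 96%. No strongly convex regularizer, other than plain scalarization, always avoids limits that all clients would replace.

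In summary, FIRM's convergence guarantee and preference mechanism cannot be jointly extended to client-specific preferences by choosing a better regularizer. The proof also suggests a repair: center the ridge penalty at the preference and allow negative weights.

**Other related works.** Appendix A discusses earlier results and the sources of our techniques.

## 2. Problem Formulation

All $C$ clients maximize the same vector of returns $J:\mathbb R^d\to\mathbb R^M$ and observe its exact Jacobian $\nabla J(\theta)\in\mathbb R^{d\times M}$. For a matrix $G$ with columns $g_1,\dots,g_M$, let $\|G\|=\max_j\|g_j\|_2$. We write $\Delta$ for the probability simplex and $e_j$ for its vertices.

**1) Federated Workflow.** Client $c$ has a *rule* $\lambda^c$ that maps Jacobians to $\Delta$. Starting from a common $\theta_1$, it runs

$$
\mu_t^c=(1-\eta_t)\mu_{t-1}^c+\eta_t\lambda^c(\nabla J(\theta_t^c)),\qquad
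\theta_{t+1}^c=\theta_t^c+\alpha\nabla J(\theta_t^c)\mu_t^c, \tag{1}
$$

with $\eta_1=1$ and $\eta_t\in(0,1]$. The server averages the models every $K$ steps. Algorithm 1 of Nourzad et al. has $\eta_t=1$, and their analyzed variant TFIRM has $\eta_t=1/t$. A bar denotes an average over clients.

**2) Client Rules.** A rule's *preference* is $\lambda(0)$, the weight it uses when the gradients carry no information.

**Definition 2.1 (Stability).** A rule is *$L$-stable* if $\|\lambda(G)-\lambda(G')\|_1\le L\|G-G'\|$ whenever $\|G\|,\|G'\|\le2$.

**Definition 2.2 (Conflict Aversion).** A rule is *conflict-averse* if $\langle g_j,G\lambda(G)\rangle\ge-\frac14$ for every $j$ whenever $\|G\|\le1$.

Stability is the property supplied by Lemma 4.9 of Nourzad et al. Conflict aversion is a weak demand: every rule achieves $-1$, and MGDA achieves $0$.

**3) Performance Metric.** The Pareto-stationarity gap is $\operatorname{gap}(G)=\min_{\lambda\in\Delta}\|G\lambda\|_2$. An *instance* is a bounded $J$ with bounded, Lipschitz Jacobian. For fixed $K$ and constant $\eta_t=\eta$ ($t\ge2$), define

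$$
\operatorname{Floor}=\sup_{J,\theta_1}\ \limsup_{\alpha\to0}\ \limsup_{T\to\infty}\ \frac1T\sum_{t=1}^T\operatorname{gap}(\nabla J(\bar\theta_t))^2 .
$$

**Definition 2.3 (Trapped Federation).** A federation is *$\delta$-trapped* if there are an instance with $d=3$ and a nonempty open set of initial points with the following property. For every $K$, every constant $\eta$, and all sufficiently small $\alpha$, we have $\operatorname{gap}(\nabla J(\bar\theta_t))\ge\delta$ **for every $t$**.

A $\delta$-trapped federation has floor at least $\delta^2$. Selecting its best iterate does not help.

## 3. In-client Rules for Encoding Preferences

**1) Regularized MGDA.** A proper, lower semicontinuous, strongly convex function $\Omega:\Delta\to[0,\infty]$ defines the rule

$$
\lambda(G)=\arg\min_{\lambda\in\Delta}\ \tfrac12\|G\lambda\|_2^2+\Omega(\lambda). \tag{2}
$$

Its preference is the minimizer of $\Omega$. If $\Omega$ is finite only at $p$, the rule is *plain scalarization*, $\lambda\equiv p$.

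**2) FIRM.** For $p\in\mathbb R^M_{>0}$, Equation (3) of Nourzad et al., with the overall strength $\beta$ made explicit, is

$$
\lambda(G)=\arg\min_{\lambda\in\Delta}\ \lambda^\top\big(G^\top G+\beta\operatorname{Diag}(p^{-1})\big)\lambda. \tag{3}
$$

Its preference is $\hat p=p/\|p\|_1$. Their implementation, which we call *normalized FIRM*, replaces $G^\top G$ by $MG^\top G/\operatorname{tr}(G^\top G)$ when $G\ne0$.

**3) Adaptive Regularization.** Our upper bound uses, for $p\in\Delta$,

$$
\lambda_p(G)=\arg\min_{\lambda\in\Delta}\ \|G\lambda\|_2^2+\big(\beta+\operatorname{gap}(G)^2\big)\|\lambda-p\|_2^2. \tag{4}
$$

The penalty is larger far from stationarity, where there is progress to spare.

## 4. Theoretical Analysis

### 4.1 Theoretical Setup and Assumptions

**Assumption 4.1.** Every rule is locally Lipschitz on $\{G\ne0\}$.

Both versions of FIRM and rule (4) satisfy this assumption. We drop it only in Proposition 4.4(d). Rules need not be symmetric or depend only on $G^\top G$, and different clients may use unrelated rules.

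All our trapping instances are single-state multi-objective MDPs. They satisfy Assumptions 4.1–4.4 of Nourzad et al., with zero heterogeneity and zero critic approximation error.

### 4.2 Results and Convergence Analysis

**Theorem 4.2 (Lower Bound for All Stable Rules).** *Let $M\ge3$ and $L\ge1$. Let $\lambda^1,\lambda^2,\lambda^3$ be $L$-stable rules such that the preference of $\lambda^i$ puts weight at least $0.95$ on objective $i$. If $\lambda^3$ is conflict-averse, then at least one of the two-client federations $\{1,3\}$ and $\{2,3\}$ is $(c_0/L)$-trapped, where $c_0=1/300000$. All gradients along the trapped runs have norm at most $2$.*

**Proof:** See Appendix C.1. The constants are not optimized.

**Theorem 4.3 (Matching Upper Bound).** *Let $M\ge2$, $L\ge8M$ and $\beta=25M^2/L^2$. Rule (4) has preference $p$, is $L$-stable, and is conflict-averse. Every federation of such rules has $\operatorname{Floor}\le25M^2/L^2$.*

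**Proof:** See Appendix C.2.

Consider all methods that assign to each $p\in\Delta$ an $L$-stable, conflict-averse rule with preference $p$. For $M\ge3$ and $L\ge8M$, the two theorems give

$$
\boxed{\ \frac{c_0^2}{L^2}\ \le\ \inf_{\text{methods}}\ \sup_{\text{client preferences}}\operatorname{Floor}\ \le\ \frac{25M^2}{L^2}\ }
$$

**Proposition 4.4 (Each Restriction Is Needed).** *Floor zero is attainable under any one of the following changes:*

- *(a) all clients share a preference;*
- *(b) $M=2$;*
- *(c) weights sum to one but may be negative;*
- *(d) weights may be discontinuous (with $K=\eta=1$);*
- *(e) conflict aversion is dropped.*

*In (a)–(c), a stability constant depending only on $M$ suffices.*

**Proof:** See Appendix C.3.

For FIRM itself, arbitrarily small differences in preference are enough.

**Theorem 4.5 (Classification for FIRM).** *Let $M\ge3$, and let client $c$ use (3) with $p^c\in\mathbb R_{>0}^M$.*

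- *(i) If all $p^c$ are proportional, then $\operatorname{Floor}=0$.*
- *(ii) Otherwise, the federation is $c_1\sqrt\beta$-trapped and $c_1^2\beta\le\operatorname{Floor}\le c_2\beta$. The constants $c_1,c_2>0$ depend only on the vectors $p^c$.*
- *(iii) Two clients running normalized FIRM have floor zero if $p^1,p^2$ are proportional. Otherwise they are $\delta$-trapped for some $\delta>0$.*

**Proof:** See Appendix C.4.

**Comparing to Nourzad et al. (2025).** With identical data and exact gradients, the bound in their Theorem 4.5 vanishes as $T\to\infty$ and then $\alpha\to0$. That theorem uses a shared regularizer and $\eta_t=1/t$, so our results do not contradict it. They show that its conclusion cannot extend to client-specific preferences under their Algorithm 1, or under any constant $\eta$.

We next treat schedules that include $\eta_t=1/t$. A *Gaussian problem* has

$$
J_j(\theta)=a_j^\top\theta-\tfrac12\|\theta\|_2^2 ,
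$$

where the columns of $A=[a_1,\dots,a_M]$ are affinely independent. This is the expected linear reward of the policy $\mathcal N(\theta,I)$ minus its KL divergence from the reference policy $\mathcal N(0,I)$. A client with preference $p$ has utility $p^\top J$. Take $K=1$, $\alpha\in(0,1]$ and $\sum_t\eta_t=\infty$. Then every federation of rules (2) converges, to a limit that does not depend on the initial point (Lemma B.5).

**Theorem 4.6 (What the Federation Selects).** *In this setting:*

- *(i) A FIRM client training alone converges to $A\hat p$. The limit of a FIRM federation tends to $Ah$ as $\beta\to0$, where $h\in\Delta$ and $h_j\propto\big(\sum_c1/p_j^c\big)^{-1}$.*
- *(ii) Let $M\ge3$. For each strictly positive $p\in\Delta$, let $\Omega_p$ be any regularizer as in (2) with minimizer $p$. Unless all of them give plain scalarization, there are two clients and a Gaussian problem for which some policy gives both clients strictly higher utility than the federation's limit.*

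**Proof:** See Appendices C.5 and C.6.

**Proof Sketch of Theorem 4.2.** Either the averaged update approximately ascends one fixed combination $w^\top J$, or its effects on the rewards can be arranged in a closed loop. In the second case we realize the loop as an attracting orbit.

In the first case, take a conflict along one coordinate to which $w$ is indifferent. Add small gradients along a second coordinate. By stability, they barely change the weights. Unless the average weight is close to $w$, they can be chosen to make $w^\top J$ decrease. So the average weight is pinned near $w$, which is near the average preference.

Now let objective 3 oppose objectives 1 and 2. Conflict aversion forces client 3 to move weight onto them. But client 1 has almost no weight on objective 2 to give up in compensation, and client 2 has almost none on objective 1. The average weight cannot stay pinned for both pairs.

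## 5. Worked Example

Let the objectives be helpfulness, harmlessness and conciseness, with

$$
a_1=(1,\epsilon),\quad a_2=(1,-\epsilon),\quad a_3=(-1,0),\qquad
p^1=(1,\epsilon^2,\epsilon),\quad p^2=(\epsilon^2,1,\epsilon).
$$

Each client gives conciseness a share below $\epsilon$. The harmonic mean gives it $h_3\ge1/(1+4\epsilon)$, which exceeds 96% at $\epsilon=0.01$. Letting $\beta\to0$ and then $\epsilon\to0$ in Theorem 4.6(i) gives the following limits.

| Training | Final $\theta$ | Utility of each client |
|---|---|---|
| Either client alone | $(1,0)$ | $1/2$ |
| None (reference policy) | $(0,0)$ | $0$ |
| Both clients, with FIRM | $(-1,0)$ | $-3/2$ |

Separately, the clients learn the same policy in the limit. Together, they learn the opposite one.

## 6. Conclusion

With three or more objectives and client-specific preferences, stable conflict resolution on the simplex has an optimal worst-case floor of order $L^{-2}$. Slow averaging of the weights still leaves regularized rules with limits that every client would replace.

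The trapping instances are nonconcave, and their smoothness constants depend on the rules. Our bounds also leave open the optimal dependence on $M$, and the power of client memory beyond (1).

## Impact Statement

This work is theoretical. Section 5 shows that clients who follow the protocol can jointly suppress objectives that they value. Personalized deployments should be checked for this effect.

---

Appendix A reviews related work. Appendix B collects the lemmas, Appendix C proves the main results, and Appendix D constructs the trapping instance.

## A. Related Work

**1) Multi-Objective Optimization.** Sampling noise can prevent MGDA from converging. Zhou et al. (2022) address this by averaging weights, and Fernando et al. (2022) use gradient tracking with regularized, Lipschitz weights. Our lower bounds use no noise. Anchoring a conflict-averse direction to a fixed scalarization, as in Proposition 4.4(a) and (d), follows Liu et al. (2021) and Xiao et al. (2023).

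**2) Non-Convergence.** The closest general result we know is that of Boudou et al. (2026): only positively affine gradient aggregation always preserves monotonicity. Non-affinity alone does not force a stationarity floor, as Proposition 4.4 shows. Letcher (2020) rules out global convergence in games where players control separate parameters. Charles and Rush (2021) obtain non-conservative federated dynamics from local steps on different losses. Our clients share their objectives, and one local step suffices.

**3) Preferences and Social Choice.** Hartmann et al. (2025) study federated preference heterogeneity, using scalarization and personalized models. The unanimity requirement in Theorem 4.6(ii) is in the spirit of Harsanyi (1955), and the role of continuity in Theorem 4.2 recalls Chichilnisky (1980). Ge et al. (2024) and Hollender and Kraiczy (2026) study unanimity in reward learning. Here the rewards are given and the failure arises in policy optimization.

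**4) Techniques.** Lemma B.3 combines a standard theorem of the alternative with a loop of prescribed average, a device from convex integration (Gromov, 1986). Lemma B.5 is an iteration of averaged proximal maps (Bauschke et al., 2008). Appendix C.6 uses a parallel-redrawing argument (Whiteley, 1996); a related step appears in Boudou et al.

## B. Helpful Lemmas

Write $V(\theta)=\nabla J(\theta)\bar\lambda(\nabla J(\theta))$. For $g\in\mathbb R^M$, let $\lambda(g)$ denote the weight at the $3\times M$ matrix whose first row is $g^\top$ and whose other rows vanish.

**Lemma B.1 (Tracking).** *Fix an instance, $K$ and $\eta$. Suppose the rules are bounded on bounded sets and continuous on $\{G\ne0\}$. Then, uniformly in $t$ and $\theta_1$,*

$$
\bar\theta_{t+1}=\bar\theta_t+\alpha V(\bar\theta_t)+o(\alpha). \tag{5}
$$

*If $K=\eta=1$, this holds for arbitrary rules with no error term.*

*Proof.* Each step has length $O(\alpha)$, so $\|\theta^c_{t-i}-\bar\theta_t\|_2=O(\alpha(K+i))$. The vector $\mu_t^c$ is an average of the vectors $\lambda^c(\nabla J(\theta_{t-i}^c))$, in which lags $i\ge n$ have total weight at most $(1-\eta)^n$.

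Fix $\epsilon>0$. Where $\|\nabla J(\bar\theta_t)\|\ge\epsilon$, uniform continuity on compact sets gives $\mu_t^c-\lambda^c(\nabla J(\bar\theta_t))\to0$ uniformly as $\alpha\to0$. Elsewhere, both $V(\bar\theta_t)$ and the actual direction are $O(\epsilon+\alpha)$. Since $\epsilon$ is arbitrary, (5) follows. The last claim is immediate from (1). ∎

**Lemma B.2 (Ascent).** *Assume (5), and fix $w\in\Delta$ and $f\ge0$. Suppose that on each bounded set of matrices there is $a>0$ with $\langle Gw,G\bar\lambda(G)\rangle\ge a(\operatorname{gap}(G)^2-f)$. Then $\operatorname{Floor}\le f$.*

*Proof.* By smoothness, step $t$ changes $w^\top J$ by at least $\alpha a(\operatorname{gap}(\nabla J(\bar\theta_t))^2-f)-o(\alpha)$. Sum over $t$ and use that $J$ is bounded. ∎

For $H\in\mathbb R^{2\times M}$, let $H_\delta$ be $H$ with the row $\delta\mathbf 1^\top$ appended. When the Jacobian is $H_\delta$, the rewards change along $\dot\theta=V(\theta)$ at rate

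$$
r_\delta(H)=H^\top H\bar\lambda(H_\delta)+\delta^2\mathbf 1 .
$$

**Lemma B.3 (Trapping).** *Let $\delta,R>0$. Suppose no $w\ne0$ satisfies $w^\top r_\delta(H)\ge0$ for all $\|H\|\le R$. Then the federation is $(\delta/2)$-trapped, and gradients along the trapped runs have norm at most $R+2\delta$.*

*Proof.* See Appendix D. ∎

**Lemma B.4 (Separation).** *Let $\|\mu\|_1=\|w\|_1=1$ and $a=\|\mu-w\|_1/4$. There is $h$ with $\|h\|_\infty\le1$, $h^\top\mu\ge a$ and $h^\top w\le-a$.*

*Proof.* For $t\in[0,1]$, put $x=t\mu-(1-t)w=\frac12(\mu-w)+(t-\frac12)(\mu+w)$. Then $\|x\|_1\ge|2t-1|$ and $\|x\|_1\ge2a-|2t-1|$, so $\|x\|_1\ge a$. If $a>0$, separate the segment $[\mu,-w]$ from the open $\ell_1$ ball of radius $a$. If $a=0$, take $h=0$. ∎

**Lemma B.5 (Gaussian Problems).** *In the setting of Theorem 4.6, $\bar\theta_t$ converges to the unique fixed point of $P(\theta)=A\bar\lambda(\nabla J(\theta))$.*

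*Proof.* Here $\nabla J(\theta)\lambda=A\lambda-\theta$. Extend $\Omega$ by $+\infty$ outside $\Delta$. A client's weight is characterized by

$$
A^\top(\theta-A\lambda)\in\partial\Omega(\lambda). \tag{6}
$$

Let $\lambda,\lambda'$ correspond to $\theta,\theta'$, and put $z=A(\lambda-\lambda')$. If $\Omega$ is $m$-strongly convex, then

$$
\langle\theta-\theta',z\rangle\ge\|z\|_2^2+m\|\lambda-\lambda'\|_2^2\ge(1+m/\|A\|_{\rm op}^2)\|z\|_2^2 .
$$

So $P$ is a contraction, with some factor $\rho<1$ and a fixed point $\theta^*$.

The sequences $\bar\theta_t$ and $x_t=A\bar\mu_t$ are bounded. They satisfy $\bar\theta_{t+1}=(1-\alpha)\bar\theta_t+\alpha x_t$ and $x_t=(1-\eta_t)x_{t-1}+\eta_tP(\bar\theta_t)$. Since $\sum_t\eta_t=\infty$,

$$
\limsup\|\bar\theta_t-\theta^*\|_2\le\limsup\|x_t-\theta^*\|_2\le\rho\limsup\|\bar\theta_t-\theta^*\|_2 .
$$

All three quantities are therefore zero. ∎

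## C. Main Proofs

### C.1 Proof of Theorem 4.2

Set $\varepsilon=1/50$, $\tau=\varepsilon/(10L)$ and $\delta=\tau\varepsilon/6$, so that $\delta/2=c_0/L$. For $i=1,2$, let $\bar\lambda^i=(\lambda^i+\lambda^3)/2$, and let $r^i_\delta$ be the corresponding rate.

Suppose the conclusion fails for both pairs. Lemma B.3 with $R=3/2$ gives vectors $w^i$ with $\|w^i\|_1=1$ and

$$
\langle w^i,r^i_\delta(H)\rangle\ge0\quad\text{whenever }\|H\|\le3/2. \tag{7}
$$

**Step 1: The average weights are pinned.** We claim that

$$
g\perp w^i,\ \|g\|_\infty\le1\quad\Longrightarrow\quad\|\bar\lambda^i(g)-w^i\|_1\le\varepsilon. \tag{8}
$$

Otherwise, Lemma B.4 gives $h$ with $\|h\|_\infty\le1$, $h^\top\bar\lambda^i(g)\ge\varepsilon/4$ and $h^\top w^i\le-\varepsilon/4$. Let $H$ have rows $g^\top$ and $\tau h^\top$. By stability,

$$
\|\bar\lambda^i(H_\delta)-\bar\lambda^i(g)\|_1\le L(\tau+\delta)\le\varepsilon/8 .
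$$

Since $g\perp w^i$, it follows that

$$
\langle w^i,r^i_\delta(H)\rangle=\tau^2(h^\top w^i)\big(h^\top\bar\lambda^i(H_\delta)\big)+\delta^2\mathbf 1^\top w^i
\le-\frac{\tau^2\varepsilon^2}{32}+\frac{\tau^2\varepsilon^2}{36}<0 .
$$

This contradicts (7) and proves (8). Taking $g=0$ and using $\|\lambda^c(0)-e_c\|_1\le0.1$, we obtain

$$
\|w^i-\tfrac12(e_i+e_3)\|_1\le0.12. \tag{9}
$$

**Step 2: One conflict serves both pairs.** Choose $g$ supported on $\{1,2,3\}$ and orthogonal to $w^1$ and $w^2$. Normalize it so that $\|g\|_\infty=1$ and $g_3\le0$. By (9), $|g_i+g_3|\le0.24$ for $i=1,2$.

Put $a=\max(g_1,g_2)$ and $b=-g_3$. Since $g_1,g_2\ge-0.24$, we have $\max(a,b)=1$. Also $|a-b|\le0.24$. Hence $a,b\in[0.76,1]$ and $ab\ge0.76$.

**Step 3: Nonnegativity prevents conflict resolution.** By (8) and (9),

$$
\|\bar\lambda^i(g)-\tfrac12(e_i+e_3)\|_1\le0.14 .
$$

Both are probability vectors, so $\bar\lambda^i(g)$ has mass at most $0.07$ outside $\{i,3\}$. Because $\lambda^i(g)\ge0$, we have $\lambda^3(g)\le2\bar\lambda^i(g)$ coordinatewise. Thus $\lambda^3(g)$ has mass at most $0.14$ outside $\{1,3\}$ and at most $0.14$ outside $\{2,3\}$. Its third coordinate is therefore at least $0.72$.

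Under client 3's direction, the objective with gradient entry $a$ changes at rate

$$
a\,g^\top\lambda^3(g)\le a(-0.72\,b+0.28)\le-0.72\cdot0.76+0.28<-\tfrac14 .
$$

This contradicts conflict aversion. ∎

### C.2 Proof of Theorem 4.3

Clearly $\lambda_p(0)=p$. Write $\lambda=\lambda_p(G)$, $v=G\lambda$ and $b=\beta+\operatorname{gap}(G)^2$. Optimality gives

$$
\langle G(\mu-\lambda),v\rangle+b\langle\lambda-p,\mu-\lambda\rangle\ge0\qquad(\mu\in\Delta). \tag{10}
$$

**Conflict aversion and the floor.** We have $\langle\lambda-p,\mu-\lambda\rangle\le\frac14\|\mu-p\|_2^2\le\frac12$. Hence

$$
\langle G\mu,v\rangle\ge\|v\|_2^2-b/2\ge\tfrac12\big(\operatorname{gap}(G)^2-\beta\big).
$$

Since $\beta\le1/2$, taking $\mu=e_j$ proves conflict aversion. Averaging over clients and applying Lemma B.2 gives $\operatorname{Floor}\le\beta$, once stability is established.

**Stability.** Let primes refer to a second matrix $G'$, and assume by symmetry that $b\ge b'$. Put $E=G'-G$, $\epsilon=\|E\|$ and $u=\lambda'-\lambda$. Add the two instances of (10) and use $v'-v=Gu+E\lambda'$:

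$$
b\|u\|_2^2\le-\|Gu\|_2^2-\langle Gu,E\lambda'\rangle-\langle Eu,v'\rangle+(b-b')\langle\lambda'-p,u\rangle .
$$

We bound the right side as follows.

- The first two terms sum to at most $\epsilon^2/4$.
- Comparing $\lambda'$ with an MGDA solution gives $\|v'\|_2^2\le\operatorname{gap}(G')^2+2b'\le3b$. Also $\|Eu\|_2\le\epsilon\sqrt M\|u\|_2$.
- The gap is 1-Lipschitz, so $b-b'\le2\epsilon\sqrt b$. Also $\|\lambda'-p\|_2\le\sqrt2$.

Thus $X=\sqrt b\,\|u\|_2$ satisfies $X^2\le\epsilon^2/4+(\sqrt{3M}+2\sqrt2)\epsilon X$. This gives $X\le(\sqrt{3M}+2\sqrt2+\frac12)\epsilon\le5\sqrt M\epsilon$. Therefore $\|u\|_1\le5M\epsilon/\sqrt\beta=L\epsilon$. ∎

### C.3 Proof of Proposition 4.4

In each case we apply Lemma B.2 with $w=\bar p$ and $f=0$.

**(a)** Use (4). Taking $\mu=p$ in (10) gives $\langle Gp,v\rangle\ge\|v\|_2^2\ge\operatorname{gap}(G)^2$.

**(b)** Use (4). The case $g_1=g_2$ is trivial. Otherwise, write $G\lambda=n+(\lambda_1-t_0)(g_1-g_2)$ with $n\perp g_1-g_2$. Then $\lambda_1^c$ is the projection onto $[0,1]$ of

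$$
t_0+\kappa(p_1^c-t_0),\qquad\kappa=\frac{2b}{2b+\|g_1-g_2\|_2^2}.
$$

If $t_0\in[0,1]$, the projection is inactive. Otherwise all $p_1^c$ lie on one side of $t_0$, and projection can only move a weight farther in that direction. In both cases $(\bar p_1-t_0)(\bar\lambda_1-t_0)\ge\kappa(\bar p_1-t_0)^2$. Hence $\langle G\bar p,G\bar\lambda\rangle\ge\kappa\|G\bar p\|_2^2$.

**(c)** Minimize $\|G\lambda\|_2^2+\frac12\|\lambda-p\|_2^2$ subject only to $\mathbf 1^\top\lambda=1$. The solution is smooth in $(G^\top G,p)$, so it is stable with a constant depending only on $M$. It satisfies (10) with $b=\frac12$, so it is conflict-averse. It is affine in $p$, so $\bar\lambda$ is the solution for $\bar p$. By (10) and Cauchy–Schwarz,

$$
\langle G\bar p,G\bar\lambda\rangle\ge\|G\bar\lambda\|_2^2+\tfrac12\|\bar\lambda-\bar p\|_2^2\ge\frac{\|G\bar p\|_2^2}{1+2\|G\|_{\rm op}^2}.
$$

**(d)** Use $\frac34\lambda^*+\frac14p$, where $\lambda^*$ is the minimizer of $\|G\lambda\|_2$ over $\Delta$ closest to $p$. The direction $v^*=G\lambda^*$ is independent of $p$ and satisfies $\langle g_j,v^*\rangle\ge\operatorname{gap}(G)^2$. So the rule has preference $p$, is conflict-averse, and satisfies $\langle G\bar p,G\bar\lambda\rangle\ge\operatorname{gap}(G)^2$.

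**(e)** Use $\lambda\equiv p$. ∎

### C.4 Proof of Theorem 4.5

Put $D=\beta\operatorname{Diag}(p^{-1})$ and $v=G\lambda$. Optimality in (3) gives

$$
\langle G\mu,v\rangle\ge\|v\|_2^2+(\lambda-\mu)^\top D\lambda\qquad(\mu\in\Delta). \tag{11}
$$

Adding two instances of (11) gives $\min_jD_{jj}\,\|\lambda-\lambda'\|_2\le\|G^\top G-G'^\top G'\|_{\rm op}$. So Assumption 4.1 holds for both versions of FIRM. Since $D\hat p$ is a multiple of $\mathbf 1$, (11) also gives

$$
\langle G\hat p,v\rangle\ge\|v\|_2^2+(\lambda-\hat p)^\top D(\lambda-\hat p). \tag{12}
$$

For normalized FIRM, (12) holds with $D$ multiplied by $\operatorname{tr}(G^\top G)/M$.

**Step 1: Upper bounds and scaling.** If all $\hat p^c$ agree, (12) and Lemma B.2 give floor zero for both versions. In general, (11) with $\mu=e_1$ gives $\langle g_1,v\rangle\ge\operatorname{gap}(G)^2-\beta/(4p_1)$. This proves $\operatorname{Floor}\le c_2\beta$ in (ii).

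A run at strength $\beta$ on $\theta\mapsto J(\sqrt\beta\,\theta)$ is a rescaled run at strength $1$ on $J$, with step size $\alpha\beta$. Its gaps are multiplied by $\sqrt\beta$. It therefore suffices to show that a federation that is not $\delta$-trapped for any $\delta$ has proportional preferences. We absorb $\beta$ into the $p^c$.

**Step 2: Exact pinning.** Apply Lemma B.3 with $\delta=1/n$ and $R=n$. Normalize the resulting vectors in $\ell_1$ and pass to a convergent subsequence. Its limit $w$ satisfies

$$
\langle Hw,H\bar\lambda(H)\rangle\ge0\qquad(H\in\mathbb R^{2\times M}). \tag{13}
$$

Let $H$ have rows $g^\top$ and $\tau h^\top$, with $g\perp w$. Divide (13) by $\tau^2$ and let $\tau\to0$. This gives $(h^\top w)(h^\top\bar\lambda(g))\ge0$ for every $h$. By Lemma B.4,

$$
\bar\lambda(g)=w,\quad\text{and so}\quad g^\top\bar\lambda(g)=0,\qquad\text{for all }g\perp w. \tag{14}
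$$

For normalized FIRM we exclude $g=0$. In both cases $w\in\Delta$.

**Step 3: Interior weights.** Define $\Sigma_p=\operatorname{Diag}(p)-pp^\top/\|p\|_1$, which is positive semidefinite. If $\lambda(g)$ is strictly positive and $v=g^\top\lambda(g)$, then $vg+\operatorname{Diag}(p^{-1})\lambda(g)$ is a multiple of $\mathbf 1$. Solving gives

$$
\lambda(g)=\hat p-v\Sigma_pg,\qquad v=\frac{g^\top\hat p}{1+g^\top\Sigma_pg}. \tag{15}
$$

Since $\Sigma_p\mathbf 1=0$ and $\mathbb R^M=w^\perp\oplus\mathbb R\mathbf 1$, the quadratic form of $\Sigma_p$ on $w^\perp$ determines $\Sigma_p$. For $M\ge3$, this matrix determines $p$. Indeed, $p_i/p_j=(\Sigma_p)_{ik}/(\Sigma_p)_{jk}$ for distinct $i,j,k$, and $\Sigma_{tp}=t\Sigma_p$.

**Step 4: Proof of (ii).** Fix $g\perp w$. For small $t\ne0$, all weights at $tg$ are positive. Equations (14) and (15) give

$$
\sum_c\frac{g^\top\hat p^c}{1+t^2g^\top\Sigma_{p^c}g}=0 .
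$$

For $g$ in a dense subset of $w^\perp$, distinct vectors $p^c$ give distinct values of $g^\top\Sigma_{p^c}g$. The functions $t\mapsto1/(1+at^2)$, for distinct $a\ge0$, are linearly independent. Grouping identical clients, we get $g^\top\hat p^c=0$ for every $c$. Thus every $\hat p^c$ equals $w$.

**Step 5: Proof of (iii).** Choose $g_0\ne0$ orthogonal to $p^1$ and $p^2$. At $g=\pm g_0+\epsilon\mathbf 1$ with $\epsilon>0$, both clients have $g^\top\hat p^c>0$. The two terms on the right of (12) cannot both vanish, so $g^\top\lambda^c(g)>0$. Then (13) gives $g^\top w\ge0$. Letting $\epsilon\to0$ shows $g_0\perp w$.

By (12), $\lambda^c(g_0)=\hat p^c$. So (14) gives $w=(\hat p^1+\hat p^2)/2$.

Near $g_0$ both weights are positive, and (15) holds with $\Sigma_p$ multiplied by $M/\|g\|_2^2$. On $w^\perp$, the two numerators in (15) are opposite. If $\hat p^1\ne\hat p^2$, they are nonzero on a dense subset. By (14), the denominators then agree on an open subset of $w^\perp$. Step 3 gives $p^1=p^2$, a contradiction. ∎

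### C.5 Proof of Theorem 4.6(i)

For one client, $\theta=A\hat p$ and $\lambda=\hat p$ satisfy (6), so $A\hat p$ is the limit.

For a federation, the fixed point and its client weights minimize, in each block separately, the smooth convex function

$$
\sum_c\|A\lambda^c-\theta\|_2^2+\beta\sum_{c,j}\frac{(\lambda_j^c)^2}{p_j^c}
\qquad\text{on }\mathbb R^d\times\Delta^C .
$$

They therefore minimize it jointly. Compare with $\theta=Ah$ and $\lambda^c=h$ for all $c$. The first sum must be $O(\beta)$, and the second sum is at most its value at $h$.

By affine independence, every limit point as $\beta\to0$ has all client weights equal to one vector $\lambda$. This vector satisfies $\sum_{c,j}\lambda_j^2/p_j^c\le\sum_{c,j}h_j^2/p_j^c$. The unique minimizer of this quadratic on $\Delta$ is $h$. Hence $\lambda=h$, and the fixed point tends to $Ah$. ∎

### C.6 Proof of Theorem 4.6(ii)

Assume that no such two clients and Gaussian problem exist. Normalize $\Omega_p(p)=0$. All preferences below are strictly positive. Define

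$$
\ell_p(y)=\arg\max_{\lambda\in\Delta}\{y^\top\lambda-\Omega_p(\lambda)\},\qquad b_p(y)=\ell_p(y)-p .
$$

By strong convexity, $\ell_p$ is the continuous gradient of the convex conjugate of $\Omega_p$. Also $b_p(0)=0$. Let

$$
U_{pq}=\{y:\ y^\top\ell_p(-y)>y^\top\ell_q(y)\}.
$$

This set is open. The function $t\mapsto y^\top(\ell_p(-ty)-\ell_q(ty))$ is nonincreasing. So $y\in U_{pq}$ implies $y^\top(p-q)>0$ and $ty\in U_{pq}$ for $0<t\le1$.

**Step 1: Unanimity forces parallel displacements.** Fix $y\in U_{pq}$, and put

$$
w=\tfrac12(\ell_p(-y)+\ell_q(y)),\qquad u=\tfrac12(\ell_p(-y)-\ell_q(y)).
$$

Since $y^\top u>0$, the matrix $Q=yy^\top/(y^\top u)+I-uu^\top/\|u\|_2^2$ is positive definite. It satisfies $Qu=y$. Take $A=Q^{1/2}$. At $\theta=Aw$, condition (6) holds for $\ell_p(-y)$ and $\ell_q(y)$. So the federation of clients $p$ and $q$ converges to $Aw$.

The utility of client $p$ is a constant minus $\frac12\|\theta-Ap\|_2^2$. If $Aw$ were off the line through $Ap$ and $Aq$, its projection onto that line would be strictly better for both clients. Hence

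$$
b_p(-y)+b_q(y)\in\mathbb R(p-q)\qquad(y\in U_{pq}). \tag{16}
$$

**Step 2: The displacements cancel.** We show that

$$
b_p(-y)+b_q(y)=0\qquad(y\in U_{pq}). \tag{17}
$$

Fix $y_0\in U_{pq}$. Choose non-collinear preferences $p^1=p,p^2,p^3$ with $y_0^\top p^i\ge y_0^\top p$, such that each line $p^ip^j$ contains a preference $q^{ij}$ with $y_0^\top q^{ij}\le y_0^\top q$. To do so, start on the line $qp$, with $p^2,p^3$ just beyond $p$ and the $q^{ij}$ just beyond $q$. Then move $p^3$ slightly off the line, which is possible because $M\ge3$, and adjust $q^{13}$ and $q^{23}$.

Let $W$ be the intersection of the sets $U_{p^iq'}$ over $i\le3$ and $q'\in\{q,q^{12},q^{13},q^{23}\}$. For $y\in W$, put $X_i=b_{p^i}(-y)$. Using (16) with $q^{ij}$ shows that $X_i-X_j$ is a multiple of $p^i-p^j$. Summing around the triangle shows that the three multipliers agree:

$$
X_i-X_j=\kappa(y)(p^i-p^j).
$$

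The left side is the gradient of a $C^1$ function of $y$. Locally, that function depends only on $(p^i-p^j)^\top y$, and hence so does $\kappa$. This holds for two independent directions, so $\kappa$ is locally constant on $W$. Since $ty\in W$ for $0<t\le1$ and $\kappa(ty)\to0$ as $t\to0$, we get $\kappa=0$.

Thus all $X_i$ equal one vector $X$. By (16), $X+b_{q'}(y)$ is a multiple of each of the three vectors $p^i-q'$. These are not all parallel, so $b_{q'}(y)=-X$ for every $q'$.

It remains to check that $y_0\in W$. We have $ty_0\in W$ for small $t>0$. Whenever $ty_0\in W$ and $0<t\le1$, the identities just proved give

$$
y_0^\top\big(\ell_{p^i}(-ty_0)-\ell_{q'}(ty_0)\big)
\ge y_0^\top\big(\ell_p(-ty_0)-\ell_q(ty_0)\big)
\ge y_0^\top\big(\ell_p(-y_0)-\ell_q(y_0)\big)>0 .
$$

By continuity, the segment cannot leave $W$ for $t\le1$. This proves (17).

**Step 3: The regularizer is degenerate.** Fix $q$ and a coordinate $k$. Let $t>0$ satisfy $|b_q(-se_k)_k|\le q_k/4$ for all $s\in[0,t]$. For any preference $p$ with $p_k\le q_k/4$, consider

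$$
f(s)=\ell_q(-se_k)_k-\ell_p(se_k)_k .
$$

For $s>0$, we have $f(s)>0$ exactly when $-se_k\in U_{pq}$. Initially $f(0)>0$. While $f(s)>0$ and $s\le t$, (17) gives $f(s)=q_k-p_k+2b_q(-se_k)_k\ge q_k/4$. So $f(t)>0$, and (17) yields

$$
0\le\ell_p(te_k)=p-b_q(-te_k).
$$

Let $p$ tend to $e_i$, and separately to $e_j$, where $i,j,k$ are distinct. Together these limits give $b_q(-te_k)\le0$. The coordinates of this vector sum to zero, so it vanishes.

By continuity, $|b_q(-te_k)_k|$ can never reach $q_k/4$. Hence $\ell_q(-te_k)=q$ for all $t\ge0$, which means

$$
\Omega_q(\lambda)\ge t(q_k-\lambda_k)\qquad\text{for all }t\ge0,\ k,\ \lambda\in\Delta .
$$

Every $\lambda\ne q$ has $\lambda_k<q_k$ for some $k$, so $\Omega_q(\lambda)=\infty$. Thus every $\Omega_q$ gives plain scalarization. ∎

## D. Utility Lemma: Proof of Lemma B.3

**Step 1: A loop with zero net reward.** By hypothesis, the convex cone generated by $\{r_\delta(H):\|H\|\le R\}$ lies in no closed half-space. It is therefore all of $\mathbb R^M$. Expressing the vectors $\pm e_j$ in this cone shows that finitely many $r_\delta(H^1),\dots,r_\delta(H^N)$ already generate it.

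Take a smooth loop in the ball $\|H\|\le R$ that pauses at each $H^i$, and pauses at $0$ for three time units. Lengthening the pauses by amounts $\tau_i\ge0$ adds $\sum_i\tau_ir_\delta(H^i)$ to the integral of $r_\delta$ along the loop. We can thus make that integral vanish. This gives a smooth $S$-periodic path $H(s)$ with

$$
\int_0^Sr_\delta(H(s))\,ds=0,\qquad H=0\text{ on }[-2,1].
$$

**Step 2: The instance.** Define

$$
u(s)=H(s)\bar\lambda(H(s)_\delta),\qquad
\Gamma(s)=\int_0^su(t)\,dt,\qquad
F(s)=\int_0^sr_\delta(H(t))\,dt .
$$

The functions $u$ and $F'=H^\top u+\delta^2\mathbf 1$ are Lipschitz and periodic. By Step 1, $F$ is periodic too.

For $\theta=(x,z)\in\mathbb R^2\times\mathbb R$, use the coordinates $s=z/\delta$ and $\xi=x-\Gamma(s)$. Set

$$
J(\theta)=F(s)+\chi(\xi)\Big[H(s)^\top\xi-\tfrac12k(s)\|\xi\|_2^2\,\mathbf 1\Big].
$$

Here $\chi$ is smooth, compactly supported, and equal to $1$ near zero. The function $k\ge0$, chosen below, is smooth, $S$-periodic, and supported in $(-2,-1)+S\mathbb Z$.

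The function $J$ is bounded and has a bounded, Lipschitz Jacobian. It is invariant under translation by $\omega=(\Gamma(S),\delta S)$. On the curve $\xi=0$,

$$
\nabla_xJ=H(s),\qquad\partial_zJ=\delta^{-1}(F'-H^\top u)=\delta\mathbf 1 .
$$

So $\nabla J=H(s)_\delta$ and $V=(u(s),\delta)$ there. The curve is therefore an orbit of $\dot\theta=V(\theta)$.

**Step 3: The orbit attracts.** In a sufficiently thin tube $\|\xi\|_2\le\rho$, we have $\chi=1$ and $\|\nabla J-H(s)_\delta\|\le\delta/2$. Every $\partial_zJ_j$ then lies in $[\delta/2,3\delta/2]$. Consequently, in the tube,

$$
\operatorname{gap}(\nabla J)\ge\delta/2,\qquad\|\nabla J\|\le R+\tfrac32\delta,\qquad\dot s\in[\tfrac12,\tfrac32]. \tag{18}
$$

By Assumption 4.1 and periodicity, $V$ is Lipschitz in the tube.

Use $s$ as the independent variable. Where $k$ vanishes, $\|d\xi/ds\|_2\le\Lambda\|\xi\|_2$, since $\xi=0$ is an orbit. We fix $\Lambda$ using the instance with $k\equiv0$, so it does not depend on $k$.

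On $[-2,1]+S\mathbb Z$, we have $u=0$, and every objective has $x$-gradient $-k(s)\xi$. Whatever the weights are, $d\xi/ds=-k(s)\xi/\dot s$ there. Choose $k$ so that

$$
\exp\Big(\Lambda S-\tfrac23\int_0^Sk(s)\,ds\Big)\le\tfrac12 .
$$

Then choose $\rho$ small enough for this $k$, and put

$$
\rho'=\tfrac12\rho\exp(-\Lambda S),\qquad\mathcal N=\{|s|<1,\ \|\xi\|_2<\rho'\}.
$$

A trajectory starting in $\mathcal N$ reaches $s=S$ within time $2(S+1)$. On the way it stays in $\|\xi\|_2\le\rho/2$, and it arrives with $\|\xi\|_2\le\rho'/2$. Its endpoint thus lies in a fixed compact subset of the open set $\mathcal N+\omega$.

**Step 4: The iterates follow.** By (5) and the discrete Grönwall inequality, the iterates stay within $o(1)$ of the flow during such a passage. The estimate is uniform in the starting time and in the starting point in $\mathcal N$. For small $\alpha$, they therefore remain in the tube and enter $\mathcal N+\omega$.

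By translation invariance and induction, they remain in the tube forever. So (18) holds at every $\bar\theta_t$. The local models are within $O(\alpha K)$ of $\bar\theta_t$, so their gradients have norm at most $R+2\delta$ for small $\alpha$.

**Step 5: Realization as an MDP.** For small $\sigma>0$, the function $\tilde J(\theta)=\frac12\mathbf 1+\sigma J(\theta/\sigma)$ takes values in $[\frac14,\frac34]^M$. It has the same runs and gaps as $J$, after rescaling $\theta$ and $\alpha$.

Take one state, actions $a\in\{0,1\}^M$, reward vector $a$, and discount factor $1/2$. Let $\pi_\theta$ draw independent bits with means $\tilde J_j(\theta)$. The return is $\sum_{t\ge1}2^{-t}\tilde J(\theta)=\tilde J(\theta)$. The score function is bounded, the chain is ergodic, and the constant feature represents every value function exactly. All clients share this MDP. ∎
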